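\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nb}{\bar n}
\newcommand{\dist}{\operatorname{dist}}

\title{Distributed MIS for Rational Agents in Logarithmic Time\\ without Cryptography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Maximal Independent Set (MIS) problem in the LOCAL model with rational nodes, as formulated by Salevemula and Pai. Every node wants a locally valid output and prefers to be in the set. They gave two algorithms that are belief-independent sequential equilibria, meaning that no single node gains by deviating after any history. The first takes $O(3^{4\Delta}\log n)$ rounds on graphs with $n$ nodes and maximum degree $\Delta$. The second takes $O(\log n)$ rounds, but uses digital signatures and restricts nodes to broadcast.

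We obtain the same equilibrium guarantee in $O(\log n)$ rounds with high probability on every graph, without cryptography. A deviating node may be computationally unbounded and may send different messages to different neighbors. We assume that identifiers come from a known polynomial range and that nodes know their neighbors' identifiers, and we use the large messages that the LOCAL model allows. The round complexity is within a factor $O(\log\log n)$ of the lower bound for obedient nodes. Under the same assumptions we also give an $O(\Delta 2^{\Delta}\log\log n)$-round algorithm with $O(\log n)$-bit messages.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A distributed algorithm is usually analyzed for nodes that either obey it or fail arbitrarily. When the nodes belong to different owners, a third kind of behavior is natural: a node obeys as long as obedience serves its interests. An algorithm for such \emph{rational} nodes has to be an equilibrium as well as being correct and fast. It is natural to ask how many rounds this extra requirement costs.

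Salevemula and Pai~\cite{SP} posed this question for the Maximal Independent Set (MIS) problem, with nodes that want a valid solution and prefer to belong to it. They ask for a \emph{belief-independent sequential equilibrium}. The prescribed behavior must be optimal after every history, including histories with many earlier deviations, whatever a node believes about the events it has not seen. Their first algorithm plays rock-paper-scissors on every edge and takes $O(3^{4\Delta}\log n)$ rounds. Their second takes $O(\log n)$ rounds, but it needs signatures, public keys known to everyone, computationally bounded nodes, and broadcast-only communication. Thus one had to choose between these assumptions and an exponential dependence on the degree.

\paragraph*{Challenges for Computing MIS without Cryptography}
In the classical approach~\cite{Luby,ABI,Metivier}, nodes make random choices and local winners join the MIS. For example, each node draws a rank and joins if its rank is a local minimum. This is fast because a node uses \emph{one} rank against all its neighbors. Two adjacent nodes can generate an unbiased value together, but nothing makes either of them report it truthfully to a third node.

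Two neighbors of $v$ can compare what $v$ told them if they are joined by a short path that avoids $v$. This leaves three difficulties. First, such a path may not exist, so one rank per node cannot be enforced this way. Second, the paths are not known in advance, and the nodes on them have a stake in whether they are found. Third, a node that has been handed a lie may prefer to conceal it, since a punishment by aborting also hurts bystanders. A belief-independent equilibrium has to handle all such histories.

\paragraph*{Our Contributions}
We keep the utilities and the equilibrium notion of~\cite{SP}. We assume that identifiers come from a known range of size $n^{O(1)}$ and that each node knows the identifiers of its neighbors. The signature-based algorithm of~\cite{SP} assumes that all identifiers are known to all nodes, whereas the rock-paper-scissors algorithm does not use identifiers.
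\begin{itemize}
\item Our main result (Theorem~\ref{thm:main}) is a rationality resilient algorithm that terminates in $O(\log n)$ rounds with high probability on every graph. It uses no cryptography and no broadcast restriction, and the equilibrium is exact against computationally unbounded nodes. Its messages are large. Even obedient nodes need $\Omega(\log n/\log\log n)$ rounds~\cite{KS}.
\item A simple variant (Theorem~\ref{thm:bounded}) takes $O(\Delta2^{\Delta}\log\log n)$ rounds with $O(\log n)$-bit messages. For constant degree this improves the bound of~\cite{SP} from $O(\log n)$ to $O(\log\log n)$.
\end{itemize}

The main algorithm partitions the neighbors of each node into \emph{slices}, within which reports can be compared along cycles of length $O(\log n)$. The node receives an independent rank for each slice. The usual analysis by counting edges does not apply to this process. We show that it still ends in $O(\log n)$ iterations, using a potential that sums square roots of weighted edge counts over the blocks of a ball.

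To handle arbitrary histories, we let a node that has deviated send an alarm. The alarm costs its sender nothing and leaves every other nearby node with utility at most zero. Those nodes then have nothing to gain by concealing the deviation.

\section{The LOCAL Model with Rational Agents}
\label{sec:model}

We recall the model of~\cite{SP}. The network is a simple graph $G=(V,E)$ with $n$ nodes and maximum degree $\Delta$. We write $N(v)$ for the neighbors of $v$ and $N[v]=N(v)\cup\{v\}$. Computation proceeds in synchronous rounds with simultaneous moves. In a round, a node may send an arbitrary message to each neighbor, and it may irrevocably output $1$ (in the MIS), $0$ (not in the MIS), or $\bot$ (abort). An output is seen by all neighbors at the end of the round. A node that has output is \emph{decided} and takes no further part.

Each node $v$ has a value $g_v>0$. If all nodes output, the utility of $v$ is given by the first applicable line of
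\[
\begin{cases}
0 & \text{if some node of $N[v]$ outputs $\bot$},\\
0 & \text{if $v$ outputs $0$ and some neighbor outputs $1$},\\
g_v & \text{if $v$ outputs $1$ and all its neighbors output $0$},\\
-\infty & \text{otherwise}.
\end{cases}
\]
If the execution is infinite, all utilities are $0$.

We identify nodes with their distinct identifiers in $\{1,\dots,\nb\}$, where $2\le\nb=n^{O(1)}$. Initially a node knows $\nb$, its own identifier, and the identifier at the other end of each incident edge. It knows nothing else about $G$, and there is no shared randomness. ``With high probability'' means with probability at least $1-n^{-c}$, for an arbitrary constant $c\ge1$ fixed in advance.

\subsection{The Extensive-Form Game}

A \emph{history} $h$ records all actions in some number of initial rounds. These actions may be arbitrary. The \emph{local history} of a node consists of the messages it sent and received and the outputs it saw, with their round numbers. A \emph{strategy algorithm} prescribes a distribution over actions for every local history.

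\begin{definition}[Rationality Resilience~{\cite[Definitions 2.9 and 2.10]{SP}}]\label{def:RR}
A strategy algorithm is \emph{rationality resilient} if it has the following properties.
\begin{enumerate}
\item \textbf{Belief-Independent Sequential Equilibrium.} Take any node, any local history at which it is undecided, and any belief over the histories consistent with that local history. If the other nodes follow the algorithm from then on, following it maximizes the node's expected utility.
\item \textbf{Termination.} Without deviations, all nodes output in finitely many rounds with high probability.
\item \textbf{Correctness.} Without deviations, at termination the nodes with output $1$ form an MIS and the others have output $0$.
\item \textbf{Positive Inclusion Probability.} Without deviations, as long as no neighbor of a node has output $1$, the node has positive probability of ending with output $1$.
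\end{enumerate}
\end{definition}

As in the proofs of~\cite{SP}, the probability in the last item is taken before the random moves of the current iteration. For the first item we prove optimality at each individual history of each graph, which implies optimality under every belief.

\subsection{Related Work}

The closest work is~\cite{SP}. We take from it the model, the use of a game on every edge that a silent player loses, and the flag that makes a node answer a deviation with $\bot$ in place of $0$. Generating randomness by adding simultaneous contributions appears in the leader election protocols of Abraham, Dolev and Halpern~\cite{ADH}, and Afek et al.~\cite{Afek} develop further building blocks for rational agents. Collet, Fraigniaud and Penna~\cite{CFP} prove that trembling-hand equilibria exist for greedily solvable local tasks, in a game where labels can be revised. Dufoulon et al.~\cite{private} give a cryptographic MIS algorithm that preserves privacy among nodes that are curious but obedient.

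Checking reports along disjoint paths is an established idea in games on networks. Tomala~\cite{Tomala} shows that fault reporting without keys is possible exactly in $2$-connected networks. Laclau, Renou and Venel~\cite{LRV} characterize robust communication between two players by the existence of two disjoint paths. We make no connectivity assumption and can use only paths of logarithmic length. Our slices follow Carmesin's splitting of local cutvertices~\cite{Carmesin}, from which we take the name. The way we check them is in the spirit of proof labeling schemes~\cite{KKP}.

For obedient nodes, MIS takes $O(\log n)$ rounds~\cite{Luby,ABI}. Inside a single block, our analysis starts from the directed-edge argument of M\'etivier et al.~\cite{Metivier}. Khoury and Schild~\cite[Theorem 1.1]{KS} prove that every randomized LOCAL algorithm that finds an MIS with constant probability needs $\Omega(\log n/\log\log n)$ rounds. This holds even if $n$ and the neighbors' identifiers are known and the identifiers are $1,\dots,n$, so it applies to our setting.

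\section{A Strategy Algorithm for MIS without Cryptography}
\label{sec:main}

Set
\[
r=\bigl\lceil\log_{4/3}(200\,\nb^{c+2})\bigr\rceil,\qquad L=2r+1,\qquad
T=1+\bigl\lceil4000\ln(20\,\nb^{c+3})\bigr\rceil,\qquad Q=4T\nb^{c+2}.
\]
We have not optimized constants. Paths and cycles are simple. A cycle is \emph{short} if it has at most $L$ edges, and an \emph{arc} of a cycle is a path contained in it.

\begin{definition}[Slices]\label{def:slices}
The \emph{link graph} $A_v$ of a node $v$ has vertex set $N(v)$. It joins $a$ and $b$ if some short cycle contains both $va$ and $vb$. The \emph{slices} of $v$ are the connected components of $A_v$.
\end{definition}

\paragraph{Algorithm Overview}
There are six stages. Stages 1--4 give every slice a vector of $T$ random ranks and check the result. Stage 5 is silent unless someone has deviated. Stage 6 computes the MIS, and no output is prescribed before it.

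Messages are sent only to undecided neighbors. Each node has a \emph{flag}, which stays raised once it is raised. A flag affects only the choice between $0$ and $\bot$ in Stage 6. All variables below are determined by the messages actually sent and received and the outputs actually seen. The rules therefore apply at every local history.

\begin{itemize}
\item \textbf{Stage 1: Find short cycles ($L-2$ rounds).}
A \emph{token} is a sequence of distinct identifiers. Initially $v$ \emph{holds} the token $(u,v)$ for each neighbor $u$, and regards it as received from $u$. In round $i$, it sends to its neighbors all held tokens with $i+1$ entries. Suppose that in round $i$ it receives from $u$ a token with $i+1$ entries that ends in $u$ and does not contain $v$. Then it appends $v$ and holds the result. It ignores everything else. When a neighbor outputs, $v$ drops all tokens received from that neighbor.

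A token $(x_0,\dots,x_{\ell-1},v)$ is \emph{closed} if $\ell\ge2$ and $x_0\in N(v)$. Its \emph{reverse} is $(x_{\ell-1},\dots,x_0,v)$. At the end of the stage, $v$ raises its flag unless it passes the following test.

\textbf{Test 1.} For every closed token $(x_0,\dots,x_{\ell-1},v)$ that $v$ holds and every $0\le j<\ell$, it also holds $(x_j,x_{j-1},\dots,x_0,v)$.

\item \textbf{Stage 2: Generate randomness (one round).}
For every ordered pair $(v,b)$ of adjacent nodes, each of the two sends the other a fresh uniform vector in $\mathbb Z_Q^T$. Their sum is $y_{v,b}$. A missing or malformed vector counts as zero.

\item \textbf{Stage 3: Announce ranks (one round).}
Node $v$ forms a graph $\hat A_v$ on its undecided neighbors. It joins $x_0$ and $x_{\ell-1}$ whenever it holds both a closed token $(x_0,\dots,x_{\ell-1},v)$ and its reverse. To each neighbor $b$ it sends $(A,y_{v,\min A})$, where the graph $A$ is the component of $\hat A_v$ containing $b$, and $\min A$ is its smallest vertex.

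Let $\alpha(v,b)$ be the message that $v$ actually sends to $b$. Let $\rho(v,b)\in\{0,\dots,Q-1\}^T$ be the vector in it, or zero if the message is missing or malformed. Write $\rho_t(v,b)$ for its $t$-th entry, and set $\rho_t(v,b)=0$ for $t>T$.

\item \textbf{Stage 4: Compare announcements ($L-2$ rounds).}
The flooding of Stage 1 is repeated with new, labeled tokens. The initial token $(u,v)$ has label $\alpha(u,v)$, and a token keeps its label when it is extended. At the end, each node $b$ raises its flag unless it passes the following test.

\textbf{Test 2.} For every neighbor $v$, the message $\alpha(v,b)$ is a well-formed pair $(A,y)$, and:
\begin{enumerate}[label=(\alph*),nosep]
\item $A$ is a connected graph containing $b$;
\item the neighbors of $b$ in $A$ are exactly the nodes $a$ for which $b$ holds a closed Stage 1 token $(v,a,\dots,b)$;
\item if $b=\min A$, then $y=y_{v,b}$;
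\item every Stage 4 token held by $b$ that begins with $v$ has label $\alpha(v,b)$.
\end{enumerate}

\item \textbf{Stage 5: Spread alarms ($2L$ rounds).}
A node becomes \emph{irregular}, and at once raises its flag, if during Stages 1--4 it sends or omits a message contrary to the rules, or sees a neighbor output. (Any well-formed vectors conform to the rules of Stage 2.) Other nodes are \emph{regular}.

In round 1, each irregular node $s$ sends the set $N[s]$ to its neighbors. Any node that sends a message in this round raises its flag. In round $j\ge2$, a node takes each set $Y$ that it received in round $j-1$ from a neighbor that is still undecided, and \emph{relays} $Y$ to each neighbor outside $Y$. Any message sent in rounds $2,\dots,2L$ is a \emph{veto} of the receiver by the sender. A node that receives a veto raises its flag.

\item \textbf{Stage 6: Compete (two rounds per iteration).}
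Iteration $t=1,2,\dots$ has a coin round and then a join round. An undecided node is \emph{covered} if some neighbor has output $1$, or has output $\bot$ in a join round. Other undecided nodes are \emph{live}.

\emph{Coin round.} A live node sends each neighbor a fresh uniform coin in $\mathbb Z_Q$. A covered node sends nothing. If its flag is raised, the covered node outputs $\bot$. Otherwise it outputs $0$ if all neighbors that it has vetoed are decided, and waits if they are not.

Now consider an edge $uv$ with both ends undecided. If only one end sent a valid coin on it, that end \emph{wins} the edge. If neither did, nobody wins. If both did, compare $(\rho_t(u,v),u)$ and $(\rho_t(v,u),v)$ lexicographically. The end with the smaller pair wins, unless the coins sum to $0$. In that case, called a \emph{reversal}, the other end wins. Both ends can compute the winner.

\emph{Join round.} A live node that has won all its edges to undecided neighbors \emph{joins}. This means that it outputs $\bot$ if some undecided neighbor has vetoed it, and outputs $1$ otherwise.
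\end{itemize}

One more rule applies in all stages. A node $u$ \emph{permits} a neighbor $v$ to output $1$ exactly when the round is a join round, $v$ has won $uv$ in this iteration, and $u$ has not vetoed $v$. If a neighbor outputs $1$ without its permission, $u$ raises its flag.

A vetoed node covers its neighbors when it joins, just as any other node does. Hence a veto changes who is paid but does not change the course of the competition. This is why an irregular node can afford to send an alarm.

\subsection{Rationality Resilience of the Algorithm}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, where nodes know $\nb=n^{O(1)}$ and their neighbors' identifiers, the algorithm above is rationality resilient on every graph. Without deviations it terminates in $O(\log n)$ rounds with high probability.
\end{theorem}

The four required properties are Theorems~\ref{thm:eq}, \ref{thm:term}, \ref{thm:correct} and~\ref{thm:ppi}. We start with the equilibrium. Call an undecided node $k$ \emph{blocked} if some neighbor has output $1$ or $\bot$, or if some undecided neighbor has a raised flag or has vetoed $k$.

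\begin{lemma}\label{lem:blocked}
Let $k$ be undecided at a history $h$, and let all other nodes follow the algorithm from $h$. The utility of $k$ is at most $0$ in each of these cases:
\begin{enumerate}[label=(\roman*),nosep]
\item $k$ is blocked at $h$ or at some later time;
\item $k$ outputs $1$ without the permission of a neighbor that is still undecided after that round.
\end{enumerate}
\end{lemma}

\begin{proof}
Positive utility requires that $k$ outputs $1$ and all its neighbors output $0$. An undecided neighbor with a raised flag never outputs $0$. This proves (ii), and all cases of (i) except the veto. An undecided neighbor that has vetoed $k$ does not output $0$ before it has seen the output of $k$. If that output is $1$, the neighbor raises its flag.
\end{proof}

\begin{lemma}\label{lem:follow}
If all nodes follow the algorithm from a history $h$, the execution terminates with probability $1$, and every node that is undecided at $h$ has utility at least $0$.
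\end{lemma}

\begin{proof}
In an iteration that starts at or after $h$, a live node wins every edge to a covered node. It wins each edge to a live node with probability at least $1/Q$, independently. So it joins with probability at least $Q^{-n}$, and almost surely the live set becomes empty. In the next coin round all remaining vetoed nodes output, since their flags are raised. All other nodes output by the coin round after that.

Output $\bot$ gives utility $0$. So does output $0$, since only covered nodes choose it. Suppose a node outputs $1$. It was live, so no neighbor output $1$ earlier. It won all its edges to undecided neighbors, so none of them joins in the same round. Afterwards they are covered and never output $1$. Its utility is therefore not $-\infty$.
\end{proof}

For the rest of this subsection, fix a history $h$ and a node $k$ that is undecided at $h$. Let $G^*$ be the subgraph of $G$ induced by the nodes that are undecided at $h$.

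\begin{lemma}\label{lem:alarm}
Suppose that $h$ contains no round of Stage 5. Suppose also that some node $s\ne k$ of $G^*$ is irregular at $h$ and has distance at most $2L$ from $k$ in $G^*$. If all other nodes follow the algorithm from $h$, the utility of $k$ is at most $0$.
\end{lemma}

\begin{proof}
Take a shortest path $s=x_0,\dots,x_\ell=k$ in $G^*$. If $\ell=1$, then $k$ is blocked. Let $\ell\ge2$. The nodes $x_0,\dots,x_{\ell-1}$ stay undecided through Stage 5. By Lemma~\ref{lem:blocked}(ii), we may assume that $k$ does too. Since $G^*$ is induced, $x_i\notin N[s]$ for $i\ge2$. Thus $x_{i-1}$ sends $N[s]$ to $x_i$ in round $i$ of Stage 5, for every $i\le\ell$. After round $\ell$, node $k$ is blocked.
\end{proof}

\paragraph{Two coupled runs}
Fix any strategy for $k$ from $h$. It may even depend on the entire history. We compare two continuations of $h$. In the run $X$, all nodes follow the algorithm. In the run $X'$, node $k$ uses the fixed strategy and the others follow the algorithm.

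We couple the random vectors and coins sent after $h$. On edges not incident with $k$, the runs use the same random values. For each exchange on an edge $ku$, draw one fresh uniform value $\xi$ for both runs. In each run, if $u$ is to send a value, it sends $\xi$ minus the value sent by $k$, counting a missing or malformed value as zero. The choice of $k$ is independent of $\xi$. So the value of $u$ is uniform and independent of the past and of all simultaneous moves, and each run has the correct distribution. In particular, the vectors $y_{v,b}$ on edges of $G^*$ agree in the two runs.

The next three lemmas concern an outcome of this coupling in which
\begin{equation}\label{eq:star}
\text{$k$ has an undecided neighbor at $h$, and $k$ has utility $g_k$ in $X'$.}\tag{$*$}
\end{equation}
By Lemma~\ref{lem:blocked}, node $k$ is not blocked at $h$ or at any later time of $X'$, and it does not output before Stage 6. Hence, in both runs, nobody outputs between $h$ and the start of Stage 6.

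\begin{lemma}\label{lem:ranks}
Assume~\eqref{eq:star}, and suppose that $h$ contains no round of Stage 5. Then $\rho(v,b)$ is the same in $X$ and $X'$ for all adjacent $v,b$ in $G^*$. Moreover, $k$ is not blocked in $X$ at the end of Stage 4.
\end{lemma}

\begin{proof}
In this proof, paths, cycles and distances refer to $G^*$, and $A^*_v$ is the link graph of $v$ in $G^*$. By Lemma~\ref{lem:alarm}, every node other than $k$ within distance $2L$ of $k$ is regular at $h$. It stays regular in both runs. So it obeys the rules throughout Stages 1--4, and none of its neighbors in $G$ is decided. Let $Z$ be the set of nodes within distance $L$ of $k$.

Consider $z\in Z$ and a token $P=(x_0,\dots,x_\ell)$ with $x_\ell=z$ and $1\le\ell<L$. Call $x_1,\dots,x_{\ell-1}$ its \emph{inner} entries. The following facts hold in both runs and for both floodings, from $h$ on and once round $\ell-1$ of the flooding is over.
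\begin{enumerate}[label=(F\arabic*)]
\item If $k$ is not an inner entry, then $z$ holds $P$ if and only if $P$ is a path. In Stage 4 its only label is $\alpha(x_0,x_1)$.
\item If $k=x_i$ is an inner entry, then $z$ holds $P$ if and only if $(x_i,\dots,x_\ell)$ is a path and $k$ sent $(x_0,\dots,x_i)$ to $x_{i+1}$ in round $i$. In Stage 4 its labels are those that $k$ attached.
\end{enumerate}
To see this, trace $P$ backwards from $z$. A node holds a token only if it came from the undecided neighbor named in the preceding entry, and a regular node sends exactly the tokens it holds. The trace stays within distance $2L$ of $k$. It ends at an initial token or at a message of $k$. Conversely, regular nodes forward the token along the stated path.

Applying (F1) to $z=k$ shows that after $h$ in $X$, node $k$ sends exactly the paths of the appropriate length that end at $k$. In Stage 4 it sends them with their true labels. This holds whatever $k$ did before $h$.

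\smallskip
\emph{Step 1: Every arc of a short cycle is delivered.}
Let $(x_0,\dots,x_i,b)$ be an arc of a short cycle $C$, with $x_i=k$ and $i\ge1$. By (F1), $b$ holds the closed token $(k,x_{i-1},\dots,b)$ that goes around $C$ the other way. In $X'$, node $b$ passes Test 1, since $k$ is not blocked. So $b$ holds $(x_0,\dots,x_i,b)$, and $k$ sent it $(x_0,\dots,x_i)$ in round $i$ of Stage 1. The same message is sent in $X$, either because that round belongs to $h$ or because $k$ follows the algorithm. By (F1) and (F2), in both runs every $z\in Z$ holds every arc of a short cycle that ends at $z$.

\smallskip
\emph{Step 2: No false cycle is accepted.}
Suppose that $z\in Z$ holds a closed Stage 1 token $P=(x_0,\dots,x_{\ell-1},z)$ that is not a path. By (F1) and (F2), $k=x_i$ is an inner entry and $(x_0,\dots,x_i)$ is not a path. By (F1), $z$ does not hold $(x_i,\dots,x_0,z)$, so it fails Test 1. It also does not hold the reverse of $P$, by (F1) if $i=\ell-1$ and by (F2) otherwise. Together with Step 1, this gives $\hat A_z=A^*_z$ in both runs for $z\in Z\setminus\{k\}$. It gives the same for $z=k$ if Stage 3 comes after $h$.

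Let $b$ be a neighbor of $k$ in $G^*$. In $X'$ it passes Test 1, so all its closed Stage 1 tokens are paths. Suppose that in $X$ it holds one that is not a path. Then $k$ sent a token that is not a path, which in $X$ can only have happened within $h$. By (F2), $b$ holds the same token in $X'$, a contradiction. Thus in both runs the closed Stage 1 tokens of $b$ are exactly the traversals of short cycles that end at $b$. By Step 1, $b$ passes Test 1 in $X$.

\smallskip
\emph{Step 3: The announcements agree.}
Call $\alpha(v,b)$ \emph{correct} if it equals $(A,y_{v,\min A})$, where $A$ is the component of $A_v^*$ containing $b$. By Step 2, the announcements of nodes in $Z\setminus\{k\}$ are correct in both runs.

Consider $k$ in $X'$, where all its neighbors in $G^*$ pass Test 2. If $a$ and $b$ are adjacent in $A^*_k$, then by (F1) node $b$ holds a token $(k,a,\dots,b)$ with label $\alpha(k,a)$. Part (d) gives $\alpha(k,a)=\alpha(k,b)$. So all vertices of a component $A^*$ of $A^*_k$ received the same pair $(A,y)$. By (a), (b) and Step 2, each of them is a vertex of $A$ with the same neighbors in $A$ as in $A^*$. Since $A$ is connected, $A=A^*$. Part (c) then gives $y=y_{k,\min A}$. Thus the announcements of $k$ along edges of $G^*$ are correct in $X'$. They are also correct in $X$: either they belong to $h$, or $k$ computes them from $\hat A_k=A_k^*$.

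Finally, let $v$ be a node of $G^*$ outside $Z$. Stage 1 is deterministic for nodes other than $k$, and after $h$ information travels along at most one edge of $G^*$ per round. So $\hat A_v$ is the same in both runs. Since the vectors $y_{v,b}$ agree, so do all announcements along edges of $G^*$. This proves the first claim.

\smallskip
\emph{Step 4: Node $k$ is not blocked in $X$.}
Let $b$ be a neighbor of $k$ in $G^*$, and let $v$ be a neighbor of $b$. Then $v\in Z$, so $\alpha(v,b)$ is correct. With Step 2, this gives parts (a)--(c) of Test 2.

For (d), let $P=(v,x_1,\dots)$ be a labeled token held by $b$ in $X$. Suppose first that $k$ is an inner entry and sent the corresponding prefix within $h$. By (F2), $b$ holds the same labeled token in $X'$, so its label is $\alpha(v,b)$. In every other case $P$ is a path with label $\alpha(v,x_1)$. Here $x_1=b$, or $x_1$ is adjacent to $b$ in $A_v^*$. Since the announcements of $v$ are correct, the label is again $\alpha(v,b)$.

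Thus $b$ is regular, passes both tests, and has no decided neighbor, so its flag is not raised. There are no vetoes yet. The decided neighbors of $k$ have output $0$ by~\eqref{eq:star}. Hence $k$ is not blocked.
\end{proof}

\begin{lemma}\label{lem:free}
Assume~\eqref{eq:star}, and suppose that $h$ contains no round of Stage 6. Then $k$ is not blocked in $X$ at the end of Stage 5.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ranks} and~\eqref{eq:star}, $k$ is not blocked in $X$ at the start of Stage 5, or at $h$ if that is later. Suppose that it first becomes blocked in a subsequent round $j$ of Stage 5. Nobody outputs, and the algorithm prescribes messages in round 1 only to nodes whose flags are already raised. So $j\ge2$, and in round $j$ some set $Y$ is relayed to an undecided node of $N[k]\setminus Y$.

A node that is told to relay a set is already blocked. Indeed, it received the set from a neighbor that is still undecided, and by sending it this neighbor raised its own flag or issued a veto. Hence $k$ relays nothing in $X$ from $h$ through round $j$.

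Trace $Y$ backwards along relays. The chain begins with a message in $h$, or with a message $Y=N[s]$ sent after $h$ by an irregular node $s$ in round 1. In the latter case $s\ne k$, because $N[k]\not\subseteq Y$, and $s$ was already irregular at $h$. So every message of the chain after $h$ is a prescribed message of a node other than $k$. The same nodes are undecided in both runs, so the whole chain also occurs in $X'$. It ends with a veto of $k$ or of an undecided neighbor of $k$. Then $k$ is blocked in $X'$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:contest}
Assume~\eqref{eq:star}. If $X$ terminates, then $k$ has utility $g_k$ in $X$.
\end{lemma}

\begin{proof}
Compare the runs from the start of Stage 6, or from $h$ if that is later. At this point they have the same outputs and the same ranks on edges between undecided nodes, and $k$ is not blocked in $X$. This follows from Lemmas~\ref{lem:ranks} and~\ref{lem:free} for the stages not completed in $h$, and from~\eqref{eq:star} otherwise.

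No further flag is raised in $X$, because every prescribed output $1$ is permitted by all undecided neighbors. It therefore suffices to show that $k$ joins in $X$. It then outputs $1$, since no undecided neighbor has vetoed it. None of its neighbors joins, and those still undecided at the start of the comparison have no raised flag. So all its neighbors output $0$.

Consider a join round at whose start the two runs have the same live set, containing $k$. We claim that in this round:
\begin{enumerate}[label=(\roman*),nosep]
\item a node outside $N[k]$ joins in both runs or in neither;
\item a neighbor of $k$ that joins in $X$ also joins in $X'$;
\item if $k$ has won all its edges to undecided neighbors in $X'$, then it joins in $X$.
\end{enumerate}
If the preceding coin round belongs to $h$, all edges have the same winners and the claim is immediate. Otherwise, note that the live set does not change in a coin round unless $k$ outputs. A live node that follows the algorithm wins all its edges to covered nodes. An edge between live nodes other than $k$ has the same winner in both runs. An edge from $k$ to a live node $u$ has the same winner if $k$ sent a valid coin on it in $X'$, because the sums are coupled. If $k$ did not, then $u$ wins it in $X'$. These facts give (i)--(iii).

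Let $\tau$ be the round in which $k$ outputs $1$ in $X'$. Assume that $k$ has not joined in $X$ before round $\tau$. No neighbor of $k$ ever joins in $X'$. By (i), (ii) and induction, the live sets agree and contain $k$ up to the start of round $\tau$.

If $\tau$ is a join round, no neighbor of $k$ outputs in it in $X'$. By Lemma~\ref{lem:blocked}(ii), all undecided neighbors permit the output of $k$. So $k$ joins in $X$ by (iii). If $\tau$ is a coin round, nobody permits the output. Then every undecided neighbor of $k$ must output in that round of $X'$, and so was covered. Thus $k$ has no live neighbor in $X$ either, and it joins in round $\tau+1$.
\end{proof}

\begin{theorem}\label{thm:eq}
The algorithm is a belief-independent sequential equilibrium.
\end{theorem}

\begin{proof}
Fix $h$, $k$ and a strategy for $k$ as above. By Lemma~\ref{lem:follow}, $X$ terminates almost surely and gives $k$ utility at least $0$. Suppose that $k$ has utility $g_k$ in $X'$. If it has an undecided neighbor at $h$, Lemma~\ref{lem:contest} shows that it has utility $g_k$ in $X$. Otherwise all its neighbors have already output $0$. It then outputs $1$ in the next join round of $X$, and again has utility $g_k$.

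The utility of $k$ in $X$ is therefore almost surely at least its utility in $X'$. Taking expectations, and then averaging over any belief about $h$, proves the theorem.
\end{proof}

\subsection{Strategy Algorithm under No Deviations}

Without deviations, the tokens of a node are exactly the paths with $2$ to $L$ vertices that end there. Hence $\hat A_v=A_v$, all tests pass, Stage 5 is silent, and no flag is ever raised. Different slices use different vectors $y_{v,b}$. So in each iteration $t\le T$, every slice of every node has an independent uniform rank.

We first analyze an \emph{ideal process}, in which these ranks are uniform in $[0,1)$ and there are no reversals. An edge is \emph{live} if both ends are live. The rank of $v$ on an edge $vu$ is the rank of the slice of $v$ that contains $u$. A live node joins if it has the smaller rank on each of its live edges. It and its neighbors then cease to be live.

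Fix a node $x$, and let $H$ be the subgraph of $G$ induced by the nodes within distance $r$ of $x$. The \emph{blocks} of $H$ are its bridges and its maximal $2$-connected subgraphs. They stay fixed during the process. We use the following standard facts about the block-cutvertex tree. Blocks are induced subgraphs, and they partition the edges of $H$. Two distinct edges of a block lie on a common cycle. Each block $B$ has a unique vertex $p_B$ closest to $x$, called its \emph{top}. Each vertex is a non-top vertex of at most one block.

\begin{lemma}\label{lem:blocks}
If $va$ and $vb$ lie in the same block of $H$, then $a$ and $b$ lie in the same slice of $v$.
\end{lemma}

\begin{proof}
Assume $a\neq b$, and let $C$ be a cycle of $H$ through both edges. Let $F$ be the set of edges from $v$ to the slice containing $a$. Every short cycle contains zero or two edges of $F$. The cycle $C$ is a sum modulo $2$ of fundamental cycles of a breadth-first tree of $H$ rooted at $x$. These have length at most $2r+1=L$. So $C$ contains an even number of edges of $F$, and $vb\in F$.
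\end{proof}

Thus a vertex uses a single rank on all its edges in a block $B$. We call it the vertex's \emph{$B$-rank}. Put $\lambda=3/4$ and define
\[
w(v)=\lambda^{\dist(x,v)},\qquad w(uv)=w(u)w(v),\qquad
\phi_B=\Bigl(\sum_{e\in B\text{ live}}w(e)\Bigr)^{1/2},\qquad \Phi=\sum_B\phi_B .
\]
The weights of two edges with a common end differ by a factor of at most $\lambda^{-2}<2$.

Fix the live set at the start of an iteration. Let $\delta_B$ be the expected decrease of $\phi_B$ in this iteration, and let $d_B(v)$ be the number of live edges of $B$ at $v$. A vertex with $d_B(v)\ge1$ is \emph{free in $B$} if it has at most one live edge of $G$ outside $B$. Otherwise it is \emph{tied in $B$}. Let $K_B$ be the set of vertices tied in $B$, and put
\[
\kappa_B=\sum_{v\in K_B}w(v),\qquad
\kappa'_B=\sum_{v\in K_B\setminus\{p_B\}}w(v),\qquad
s_B=w(p_B)\min\{2,d_B(p_B)\}.
\]
Note that $\kappa_B\le\kappa'_B+s_B$. The next lemma says that a block makes progress unless its tied vertices have large total weight.

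\begin{lemma}\label{lem:oneblock}
For every block $B$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\phi_B\le160\,\delta_B+2\kappa_B$;
\item if $\kappa'_B<\lambda s_B$, then $s_B\le400\,\delta_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the subscript $B$. Unless stated otherwise, edges and neighbors refer to the live edges of $B$. Let $D$ be the expected decrease of $\phi^2$. Since $a^2-b^2\le2a(a-b)$ for $0\le b\le a$,
\begin{equation}\label{eq:D}
D\le2\phi\delta .
\end{equation}
Let $m(v)$ be the total weight of the edges at $v$. Then $m(v)\ge d(v)w(e)/2$ for every edge $e$ at $v$.

Let $u$ be free, and let $W\subseteq V(B)$ contain $u$ and its neighbors. We claim that
\begin{equation}\label{eq:win}
\Pr[\,u\text{ has the smallest $B$-rank in $W$, and $u$ joins}\,]\ge\frac1{2|W|}.
\end{equation}
If $u$ has no live edge outside $B$, this probability is $1/|W|$. Otherwise it has exactly one, say $uz$. Since $B$ is induced, $z\notin V(B)$. So the rank of $z$ on $uz$ is independent of all the other ranks involved. The rank of $u$ on $uz$ is either its $B$-rank or independent of all $B$-ranks. The probability is $1/(|W|+1)$ in the first case and $1/(2|W|)$ in the second. This proves~\eqref{eq:win}.

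\smallskip
(i) For an edge $uv$ with $u$ free, apply~\eqref{eq:win} to the set $W$ of all neighbors of $u$ or $v$. It has at most $d(u)+d(v)$ elements. For fixed $v$ these events are disjoint, and each of them removes all edges at $v$. An edge can be removed through either of its two ends. Summing over ordered pairs $(u,v)$ of neighbors with $u$ free therefore gives
\[
D\ge\frac12\sum_{(u,v)}\frac{m(v)}{2(d(u)+d(v))}
\ge\frac18\sum_{(u,v)}w(uv)\,\frac{d(v)}{d(u)+d(v)} .
\]
Call an edge \emph{good} if it can be written as $uv$ with $u$ free and $d(u)\le d(v)$. The good edges have total weight at most $16D$, and they include all edges with two free ends. Edges with two tied ends have total weight at most $\kappa^2/2$. Every remaining edge is of the form $uv$ with $u$ free, $v$ tied and $d(v)<d(u)$. We divide these into two classes.
\begin{itemize}
\item \emph{At least half the neighbors of $u$ are free.} The edges from $u$ to tied vertices then weigh at most twice as much as those from $u$ to free vertices. Summing over $u$ counts each edge with two free ends at most twice. So this class has weight at most $4\cdot16D$.
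\item \emph{More than half the neighbors of $u$ are tied.} Then $\kappa\ge\lambda w(u)d(u)/2\ge w(u)d(v)/3$, and so $w(uv)\le3\kappa\,w(v)/d(v)$. Summing over the at most $d(v)$ such edges at each tied $v$ shows that this class has weight at most $3\kappa^2$.
\end{itemize}
Altogether $\phi^2\le80D+4\kappa^2\le160\phi\delta+4\kappa^2$. If $\phi\le2\kappa$, (i) is immediate. Otherwise it follows on dividing by $\phi$.

\smallskip
(ii) Here $s>0$. If all neighbors of $p$ were tied, then $\kappa'\ge\lambda w(p)d(p)\ge\lambda s$. So $p$ has a free neighbor $u$. By~\eqref{eq:win}, $u$ joins with probability at least $1/(2d(u)+2)\ge1/(4d(u))$. Since $w(p)\ge s/2$,
\[
D\ge\frac{m(u)}{4d(u)}\ge\frac{w(up)}8\ge\frac{\lambda w(p)^2}8\ge\frac{3s^2}{128}.
\]
On the other hand, $\kappa\le\kappa'+s\le2s$. So (i) and~\eqref{eq:D} give $D\le320\delta^2+8s\delta$. If $\delta<s/400$, this is less than $0.022\,s^2<3s^2/128$, a contradiction.
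\end{proof}

The tree structure of the blocks limits the total weight of tied vertices, apart from a small contribution from the boundary of $H$.

\begin{lemma}\label{lem:drop}
Let $\beta=n\lambda^r$ and $\delta=\sum_B\delta_B$. Then $\Phi\le4000\,\delta+14\beta$.
\end{lemma}

\begin{proof}
Let $S=\sum_Bs_B$. Consider $v\in K_B\setminus\{p_B\}$ with $\dist(x,v)<r$. It has at least two live edges outside $B$. They belong to $H$, and they lie in blocks whose top is $v$. These blocks contribute at least $2w(v)$ to $S$. Each vertex is a non-top vertex of at most one block, and the vertices at distance $r$ have total weight at most $\beta$. Hence
\[
\sum_B\kappa'_B\le S/2+\beta .
\]
By Lemma~\ref{lem:oneblock}(ii), every block satisfies $s_B\le400\delta_B+\frac43\kappa'_B$. Summing gives $S\le400\delta+\frac23S+\frac43\beta$, that is, $S\le1200\delta+4\beta$. Now Lemma~\ref{lem:oneblock}(i) yields
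\[
\Phi\le160\delta+2\sum_B(\kappa'_B+s_B)\le160\delta+3S+2\beta\le3760\,\delta+14\beta.\qedhere
\]
\end{proof}

\begin{theorem}[Termination]\label{thm:term}
Without deviations, all nodes output within $4L+2T=O(\log n)$ rounds with probability at least $1-\nb^{-c}$.
\end{theorem}

\begin{proof}
Let $\Phi_t$ be the potential of $x$ after $t$ iterations of the ideal process. Lemma~\ref{lem:drop} gives
\[
\mathbb E[\Phi_{t+1}]-14\beta\le\Bigl(1-\frac1{4000}\Bigr)\bigl(\mathbb E[\Phi_t]-14\beta\bigr).
\]
Also $\Phi_0\le|E|\le n^2$. By the choice of $r$ and $T$,
\[
\mathbb E[\Phi_{T-1}]\le n^2e^{-(T-1)/4000}+14\beta\le0.12\,\nb^{-c-1}.
\]
If $x$ has a live edge, then $\Phi\ge\sqrt\lambda>1/2$. Apply Markov's inequality and a union bound over $x$. With probability at least $1-0.24\,\nb^{-c}$, no live edge remains after $T-1$ iterations. All remaining live nodes then join in iteration $T$.

Couple the algorithm with the ideal process by replacing each real rank $U$ with $\lfloor QU\rfloor$. The two agree for $T$ iterations unless some edge has equal integer ranks at its ends or has a reversal. This has probability at most $2\binom n2T/Q\le\nb^{-c}/4$. Once no node is live, all remaining nodes output $0$ in the next coin round. Stages 1--5 take $4L-2$ rounds, so the total is at most $4L-2+2T+1$.
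\end{proof}

\begin{theorem}[Correctness]\label{thm:correct}
Without deviations, at termination the nodes with output $1$ form an MIS, and all other nodes have output $0$.
\end{theorem}

\begin{proof}
There are no flags or vetoes, so nobody outputs $\bot$. Adjacent nodes do not join in the same round, since their edge has at most one winner. Once a node joins, its undecided neighbors are covered and never join. This gives independence. A node outputs $0$ only after a neighbor has output $1$, which gives maximality.
\end{proof}

\begin{theorem}[Positive Probability of MIS Inclusion]\label{thm:ppi}
Consider an execution without deviations, at any time before Stage 6 or at the start of any iteration. Conditioned on the entire history, a node none of whose neighbors has output $1$ ends with output $1$ with positive probability.
\end{theorem}

\begin{proof}
Such a node has already output $1$ or is live. If it is live, then whatever the ranks are, it wins all its edges in the next coin round with probability at least $Q^{-\Delta}$. It then outputs $1$.
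\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{A Faster Strategy Algorithm for Small Degrees}
\label{sec:bounded}

For small degrees, fixed ranks computed from the identifiers can replace Stages 1--5. We use a short list of orders in which every element precedes any $\Delta$ others at least once. The doubly logarithmic bound for such lists is classical; see Spencer~\cite{Spencer}. We include its short proof.

\begin{theorem}\label{thm:bounded}
In the model of Section~\ref{sec:model} there is a rationality resilient algorithm with $O(\log n)$-bit messages that, without deviations, terminates in $O(\Delta2^{\Delta}\log\log n)$ rounds with high probability on graphs of maximum degree $\Delta\ge1$. Nodes need not know $\Delta$.
\end{theorem}

\begin{proof}
Write identifiers with $m=\lceil\log_2(\nb+1)\rceil$ bits. Call a list of $m$-bit masks \emph{$d$-universal} if every assignment of bits to at most $d$ positions is matched by some mask. There are at most $(2m)^d$ nonempty assignments, and a random mask matches each with probability at least $2^{-d}$. By a union bound, there is a $d$-universal list $\mathcal U_d$ of length $\lfloor d2^d\ln(2m)\rfloor+1$. Fix one for each $d$, and let $z_1,z_2,\dots$ be the concatenation of $\mathcal U_1,\mathcal U_2,\dots$.

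The algorithm runs Stage 6 and the permission rule from the first round, with $Q=\nb^{c+3}$ and
\[
\rho_t(v,u)=v\oplus z_t ,
\]
read as an integer. There are no vetoes, and the only messages are coins. The proofs of Lemmas~\ref{lem:blocked}, \ref{lem:follow} and~\ref{lem:contest} for histories in Stage 6 need only that the ranks on an edge are fixed and known to both ends. So the equilibrium, correctness and positive inclusion probability follow as in Theorems~\ref{thm:eq}, \ref{thm:correct} and~\ref{thm:ppi}.

With probability at least $1-n^3/Q\ge1-n^{-c}$, there is no reversal in the first $n$ iterations. Assume this. The live node of smallest rank joins in every iteration, so no node is live after $n$ iterations.

Now fix a node $v$. For each neighbor $u$, take the most significant position in which $u$ and $v$ differ. Some mask $z_t$ in $\mathcal U_\Delta$ agrees with $v$ in all these positions. Then $v\oplus z_t<u\oplus z_t$ for every neighbor $u$. So if $v$ is still live in iteration $t$, it joins. Hence no node is live after $\sum_{d\le\Delta}|\mathcal U_d|=O(\Delta2^\Delta\log\log n)$ iterations, and all nodes have output one round later.
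\end{proof}

\begin{remark}
This variant is nearly deterministic. It satisfies the positive inclusion requirement through reversals, and the inclusion probability of some nodes can be very small.
\end{remark}

\section{Conclusion and Future Work}
\label{sec:conclusion}

When nodes know their neighbors' identifiers and a polynomial bound on the identifier range, rational nodes can compute an MIS in $O(\log n)$ rounds without cryptography. This matches the best known bound in terms of $n$ for obedient nodes, while keeping the equilibrium guarantee of~\cite{SP} at every history.

The main algorithm has larger messages than either algorithm of~\cite{SP}: as written, a message may list $\Delta^{O(\log n)}$ tokens. We do not know whether $O(\log n)$ rounds are possible with $O(\log n)$-bit messages, or when a node can misreport its own identifier. As in~\cite{SP}, the equilibrium concerns one deviating node at a time, and it relies on a node outside the MIS being indifferent between $0$ and $\bot$. Extending the result to coalitions, or to utilities in which aborting has a cost, remains open.

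\end{document}
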